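# CKR Partitions Round the Constrained Correlation Clustering LP within 9/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adriaens showed that one random partition of Calinescu, Karloff and Rabani (CKR), applied to the canonical LP metric, is a 3-approximation for constrained correlation clustering. He conjectured that its ratio is below 3. We prove the conjecture with ratio $2.59$. Changing only the distribution of the radius lowers the ratio to $9/4$. This improves on the best previous rounding of the canonical LP, whose factor $16/7$ is the limit of triangle-based analyses of strict pivoting. We also show that no fixed radius distribution rounds every feasible LP solution within a factor below $24/11$. The main tool is an inequality for the Dice similarities of neighborhoods in a graph.

## 1 Introduction

A complete signed graph marks every pair of vertices as similar $(+)$ or dissimilar $(-)$. We study how well such a graph can be clustered by a procedure that sees only the distances in an LP solution.

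**$(i)$ Constrained Correlation Clustering.** Correlation Clustering [BBC04] asks for a partition of the vertices with the fewest *mistakes*, meaning separated positive edges and unseparated negative edges. In Constrained Correlation Clustering (CCC), the partition must also keep given must-link pairs together and given cannot-link pairs apart.

Van Zuylen and Williamson [vZW09] rounded the canonical LP for CCC within a factor of 3. Azizeddin, Kipouridis and Varma [AKV26] lowered this to $16/7$. They proved that the standard triangle-based analysis cannot do better for any strict pivoting algorithm, that is, one that only takes vertices at distance below $1/2$ from the pivot. To get slightly past $16/7$, they used a Sherali–Adams relaxation.

Cao and Xu [CX26b] then obtained a $(2+\epsilon)$-approximation in time $(n/\epsilon)^{O(\epsilon^{-2})}$, using preclustering and a much larger LP. Their rounding of the canonical LP loses a factor of 3. Every constant ratio below 2 is UG-hard [Adr26, AKV26, CX26a].

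**$(ii)$ CKR partitions.** A CKR partition [CKR05] draws one radius and a random order of the points, and sends each point to the earliest point within that radius. Adriaens [Adr26] applied it to the LP metric with a radius uniform in $[0,1/2)$, and called the algorithm CKR-Pivot. His Theorem 1.1 gives ratio 3, and his Conjecture 4.1 predicts a smaller one.

### 1.1 Contributions

We say that a procedure has *rounding factor* $\alpha$ if it turns every feasible solution $x$ of the canonical LP into a feasible partition of expected cost at most $\alpha\cdot\mathrm{LP}(x)$. Applied to an optimal $x$, it is an $\alpha$-approximation.

**Theorem 1.1 (Two-step radius).** *The CKR partition whose radius has density $11/3$ on $[1/8,1/4)$ and $13/6$ on $[1/4,1/2)$ has rounding factor $9/4$. In particular, the canonical LP for CCC has integrality gap at most $9/4$.*

Our second result settles the conjecture for the unmodified algorithm.

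**Theorem 1.2 (Uniform radius).** *CKR-Pivot has rounding factor $2.59$.*

The change of distribution is needed for a rounding factor below $16/7$, and further tuning can gain little.

**Proposition 1.3.** *CKR-Pivot has no rounding factor below $7/3$. No fixed distribution of the radius on $[0,1/2)$ gives a rounding factor below $24/11>2.18$.*

Theorem 1.1 improves the best bound in the literature for CKR partitions, which was 3, and for any rounding of the canonical LP, which was $16/7$. It does not improve the ratio $2+\epsilon$ that [CX26b] obtains from a stronger relaxation.

### 1.2 Other related work

Without link constraints, the integrality gap of the canonical LP is at least 2 [CGW05] and at most 2.06 [CMSY15].

Several of our ingredients have precedents. The formula for the probability that two points share a cluster is the MinHash identity [Bro97], used in this setting by [Adr26]. Bounding CKR separation by telescoping ratios of ball sizes goes back to [FHRT03, FRT04], and Lemma 2.2 adapts the version of Mendel and Naor [MN07]. Non-uniform thresholds are familiar from multiway cut [KKSTY04]. Positive semidefinite terms were used to analyze correlation clustering roundings in [CCL+24]. We do not know an earlier source for Lemma 2.1.

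## 2 CKR Partitions for CCC

An instance consists of a complete signed graph $(V,E^+,E^-)$, must-link pairs $F$ and cannot-link pairs $H$. The canonical LP minimizes
$$\mathrm{LP}(x)=\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})$$
over semi-metrics $x$ on $V$ with values in $[0,1]$ that equal 0 on $F$ and 1 on $H$. Sums over $uv$ range over unordered pairs of distinct vertices. Let $B(u,r)=\{z:x_{uz}\le r\}$, and let $\rho$ be a probability density on $[0,1/2)$.

> **CKR rounding with radius density $\rho$**
> 1. Draw $R$ with density $\rho$ and, independently, a uniformly random order of $V$.
> 2. Assign each vertex $u$ to the earliest vertex of $B(u,R)$.
> 3. Put two vertices in the same cluster if they are assigned to the same vertex.

CKR-Pivot is the case $\rho\equiv2$.

### 2.1 Expected cost and link feasibility

Write $d_u(r)=|B(u,r)|$. For a pair $uv$, let $I(r)$ and $U(r)$ be the sizes of the intersection and the union of $B(u,r)$ and $B(v,r)$. The Jaccard and Dice similarities of the two balls are
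$$J=\frac IU,\qquad D=\frac{2I}{d_u+d_v}=\frac{2J}{1+J}.$$
We omit the radius and the subscript $uv$ when they are clear, and then also write $x$ for $x_{uv}$.

Two vertices share a cluster exactly when the earliest vertex in the union of their balls lies in the intersection. Hence
$$\Pr[u,v\text{ share a cluster}\mid R=r]=J(r).\tag{1}$$
A must-link pair has identical balls, so it is never separated. For $r<x/2$ the balls are disjoint and $J=D=0$. Since $R<1/2$, a cannot-link pair is always separated.

### 2.2 Charging scheme

The analysis in [Adr26] moves cost between the edges of a triangle. We move it between all pairs at once, using the following inequality.

**Lemma 2.1.** *For every $r\ge0$,*
$$\sum_{uv}\big(D_{uv}(r)-\mathbf 1[x_{uv}\le r]\big)\ge0.$$

*Proof.* Write $B_z=B(z,r)$. Then
$$
\begin{aligned}
0&\le\sum_z\int_0^\infty\Big(\sum_{u\in B_z}e^{-td_u}-d_ze^{-td_z}\Big)^2dt\\
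&=\sum_z\sum_{u,v\in B_z}\frac1{d_u+d_v}-2\sum_z\sum_{u\in B_z}\frac{d_z}{d_u+d_z}+\frac12\sum_zd_z .
\end{aligned}
$$
The first term equals $\frac12\sum_{(u,v)\in V^2}D_{uv}$. The relation $u\in B_z$ is symmetric, so exchanging $u$ and $z$ shows that the double sum in the second term equals $\frac12\sum_zd_z$. Therefore
$$\sum_{(u,v)\in V^2}D_{uv}\ge\sum_zd_z=\sum_{(u,v)\in V^2}\mathbf 1[x_{uv}\le r].$$
The diagonal terms equal 1 on both sides. Remove them and divide by two. ∎

Suppose that $\rho$ is supported on $[a,1/2)$, and fix a constant $m\ge0$. The *charge* of a pair is
$$f_{uv}=\Pr[uv\text{ is a mistake}]+m\int_a^{1/2}\big(D_{uv}(r)-\mathbf 1[x_{uv}\le r]\big)\,dr .$$
Lemma 2.1 gives
$$\mathbb E[\mathrm{cost}]\le\sum_{uv}f_{uv}.\tag{2}$$
For positive edges, the two similarities nearly cancel. Indeed, by the AM–GM inequality,
$$mD-\rho J=2m+\rho-\frac{2m}{1+J}-\rho(1+J)\le\big(\sqrt{2m}-\sqrt\rho\big)^2.\tag{3}$$

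A very short edge has too little LP value to pay for (3) at every radius. The next lemma shows that its two balls are mostly similar unless they grow quickly. In that case there are many longer edges to pay for it.

**Lemma 2.2.** *Let $x=x_{uv}>0$ and $0\le b<1/2$. Define*
$$\lambda(r)=\begin{cases}\ln\dfrac2{1+J(r)},&b\le r<b+x,\\[2mm] \ln\dfrac1{J(r)},&r\ge b+x.\end{cases}$$
*For $r<1/2$, let $r^+$ be the first of $r+x,r+2x,\dots$ that is at least $1/2$. Then*
$$\int_b^{1/2}\lambda(r)\,dr\le\frac12\sum_{w\in\{u,v\}}\int_b^{\min\{b+x,1/2\}}\ln\frac{d_w(r^+)}{d_w(r)}\,dr.\tag{4}$$

*Proof.* The triangle inequality gives $U(r)\le I(r+x)$. Thus $\lambda$ is finite and
$$\frac1{J(r+x)}\le\frac{U(r+x)}{U(r)}.$$
We also have
$$\frac2{1+J(r)}=\frac{2U(r)}{d_u(r)+d_v(r)}\le\frac{U(r)}{\sqrt{d_u(r)d_v(r)}}.$$
Fix $r\in[b,\min\{b+x,1/2\})$. These bounds telescope to
$$\lambda(r)+\lambda(r+x)+\dots+\lambda(r^+-x)\le\ln\frac{U(r^+-x)}{\sqrt{d_u(r)d_v(r)}}.$$
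Here $U(r^+-x)\le I(r^+)\le\sqrt{d_u(r^+)d_v(r^+)}$. The progressions $r,r+x,\dots,r^+-x$ partition $[b,1/2)$, so integrating over $r$ proves (4). ∎

### 2.3 Warm up: the uniform radius

Take $a=0$ and $\rho=m=2$. If $0<x_{uv}<1/2$, let $T_{uv}\ge0$ be the right side of (4) with $b=x_{uv}$. Otherwise let $T_{uv}=0$.

**Lemma 2.3.** *A positive edge has $f_{uv}\le2.2564\,x+T_{uv}$. A negative edge has $f_{uv}\le2(1-x)$.*

*Proof.* For a negative edge, $f_{uv}\le\int_{x/2}^{1/2}2(J+D)\,dr\le2(1-x)$. For a positive edge,
$$f_{uv}=\min\{2x,1\}+\int_{x/2}^{1/2}2(D-J)\,dr.$$
This is zero if $x=0$. Otherwise we split the integral into three ranges, some of which may be empty, and use $\lambda$ with $b=x$.

- The range $r<x$ has length at most $x/2$. By (3) it contributes at most $(3-2\sqrt2)x\le0.1716\,x$.
- For $x\le r<2x$, put $y=(1+J)/2$. Then $2(D-J)-\lambda=6-4y-2/y+\ln y$. This concave function is largest at $y=(1+\sqrt{33})/8$, where it is below $0.0848$.
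- For $r\ge2x$, we have $2(D-J)=D(1-J)\le1-J\le\lambda$.

Add the three bounds and apply Lemma 2.2 when $x<1/2$. ∎

To sum the terms $T_{uv}$ we need a fact about sequences.

**Lemma 2.4.** *Let $1=p_{-1}\ge p_0\ge p_1\ge\cdots$ be positive and eventually constant. Then*
$$\sum_{k\ge0}2^{-k}(p_k-p_{k+1})\ln\frac1{p_k}\le\frac13\sum_{k\ge-1}2^{-k}(p_k-p_{k+1}).$$

*Proof.* Let $\Phi(p)=p\ln(1/p)-p(1-p)/3$. Then $\Phi\ge0$ on $(0,1]$ and $\Phi(1)=0$. We claim that, for $p,q\in(0,1]$,
$$(p-q)\Big(\ln\frac1p-\frac13\Big)\le\Phi(p)-\frac12\Phi(q).$$
The lemma follows by taking $(p,q)=(p_k,p_{k+1})$, multiplying by $2^{-k}$ and summing over $k\ge-1$.

With $y=p^2/q$, the right side of the claim minus its left side equals
$$\frac q6\,(2y-3\ln y-1-q).$$
If $y\le1$, this is nonnegative because $q\le1$ and $-\ln y\ge1-y$. If $y\ge1$, use $q\le1/y$. The function $2y-3\ln y-1-1/y$ vanishes at 1 and has derivative $(2y-1)(y-1)/y^2\ge0$. ∎

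**Lemma 2.5.** *We have $\sum_{uv}T_{uv}\le\frac13\sum_{uv}\min\{x_{uv},\frac32(1-x_{uv})\}$.*

*Proof.* Fix $u$, write $d=d_u$, and set
$$T_u=\sum_{v:\,0<x_{uv}<1/2}\ \int_{x_{uv}}^{\min\{2x_{uv},1/2\}}\ln\frac{d(r^+)}{d(r)}\,dr,$$
where $r^+$ depends on $v$. Since $\sum_{uv}T_{uv}=\frac12\sum_uT_u$, it suffices to show that $3T_u\le\sum_v\min\{x_{uv},\frac32(1-x_{uv})\}$.

Every $r\in(0,1/2)$ has a unique form $r=2^{-k}t$ with $k\ge0$ an integer and $t\in[1/4,1/2)$. A vertex $v$ contributes at radius $r$ when $r/2<x\le r$. For such a vertex we have $r^+\le t^*:=\max\{2t,1-t\}$, by the following cases.

- If $r+x\ge1/2$, then $r^+=r+x\le2t$.
- If $r+x<1/2$ and $k=0$, then $r^+<1/2+x<1-t$.
- If $k\ge1$, then $r^+<1/2+x\le(1+t)/2$, which is the mean of $2t$ and $1-t$.

Put $p_k=d(2^{-k}t)/d(t^*)$ for $k\ge0$. Applying Lemma 2.4 for each $t$ gives
$$
\begin{aligned}
3T_u&\le3\int_{1/4}^{1/2}d(t^*)\sum_{k\ge0}2^{-k}(p_k-p_{k+1})\ln\frac1{p_k}\,dt\\
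&\le2\int_{1/4}^{1/2}\big(d(t^*)-d(t)\big)\,dt+\int_0^{1/2}\big(d(r)-d(r/2)\big)\,dr.
\end{aligned}
$$
Consider what a vertex at distance $x$ from $u$ adds to the last line. For $x\le1/4$ it adds $0+x$. For $1/4<x\le1/2$ it adds $2(x-\frac14)+(\frac12-x)=x$. In both cases $x\le\frac32(1-x)$.

For $x>1/2$ it is counted only in the first integral, and only when $t\ge x/2$ or $t\le1-x$. It therefore adds at most
$$\min\Big\{\frac12,\ (1-x)+2\max\{\tfrac34-x,0\}\Big\}.$$
This is at most $x$. It is also at most $\frac32(1-x)$, by the first entry when $x\le2/3$ and by the second when $x\ge2/3$. ∎

*Proof of Theorem 1.2.* Combine (2) with Lemmas 2.3 and 2.5. A positive edge pays at most $(2.2564+\frac13)x\le2.59\,x$. A negative edge pays at most $(2+\frac12)(1-x)$. ∎

### 2.4 The two-step radius

Now let $\rho$ equal $\rho_1=11/3$ on $[1/8,1/4)$ and $\rho_2=13/6$ on $[1/4,1/2)$. The two intervals have probabilities $11/24$ and $13/24$. Set
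$$a=\frac18,\qquad m=\frac94,\qquad s=0.014,\qquad\Lambda_w=\ln\frac{d_w(5/8)}{d_w(1/8)}.$$

**Definition 2.6.** A pair is *close* if $x\le1/8$, and *medium* if $1/8<x\le5/8$.

Each pair has a budget of $9/4$ times its LP cost. We show that every medium pair leaves at least $s$ unspent, and that these savings cover the excess of the close positive edges.

#### 2.4.1 Positive edges

**Lemma 2.7.** *A positive edge that is not close has $f_{uv}\le\frac94x-s$.*

*Proof.* By (1),
$$f_{uv}=1-\frac94\max\Big\{\frac12-x,0\Big\}+\int_{1/8}^{1/2}(mD-\rho J)\,dr.$$
The first two terms add up to at most $\frac94x-\frac18$. By (3), the integral is at most
$$\frac18\Big(\sqrt{\tfrac92}-\sqrt{\tfrac{11}3}\Big)^2+\frac14\Big(\sqrt{\tfrac92}-\sqrt{\tfrac{13}6}\Big)^2=\frac{43}{16}-\frac{\sqrt{66}}8-\frac{\sqrt{39}}4=0.1107\ldots,$$
which is below $\frac18-s=0.111$. ∎

**Lemma 2.8.** *A close positive edge has*
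$$f_{uv}\le\frac94x+\frac s2\big(e^{\Lambda_u}-1\big)+\frac s2\big(e^{\Lambda_v}-1\big).$$

*Proof.* If $x=0$, then $f_{uv}=0$, so assume $x>0$. For $i=1,2$ put
$$g_i(J)=\rho_i(1-J)-\frac94\cdot\frac{1-J}{1+J}.$$
Every possible radius is at least $x$, so
$$f_{uv}=\int_{1/8}^{1/4}g_1(J(r))\,dr+\int_{1/4}^{1/2}g_2(J(r))\,dr.$$

Let $\kappa>0$, and suppose that $A_0,A_1,A_2$ satisfy, for all $J\in(0,1]$,
$$g_1(J)+\kappa\ln\frac{1+J}2\le A_0,\qquad g_i(J)+\kappa\ln J\le A_i\quad(i=1,2).\tag{5}$$
Apply Lemma 2.2 with $b=1/8$. Since $r^+\le5/8$, the right side of (4) is at most $x(\Lambda_u+\Lambda_v)/2$. Hence
$$f_{uv}\le xA_0+\Big(\frac18-x\Big)A_1+\frac14A_2+\kappa x\,\frac{\Lambda_u+\Lambda_v}2.$$

Define the convex function $\chi$ by $\chi(y)=0$ for $y\le1$ and $\chi(y)=y\ln y-y+1$ for $y\ge1$. Maximizing over $\Lambda\ge0$ shows that $y\Lambda-(e^\Lambda-1)\le\chi(y)$. We use this with $y=\kappa x/s$, for both $\Lambda_u$ and $\Lambda_v$. It remains to choose, for each $x\le1/8$, parameters satisfying (5) such that
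$$Q(x):=xA_0+\Big(\frac18-x\Big)A_1+\frac14A_2+s\,\chi\Big(\frac{\kappa x}s\Big)-\frac94x\le0.$$
For fixed parameters $Q$ is convex, so on an interval it is enough to check the endpoints. Three choices cover all $x$.

| Range of $x$ | $\kappa$ | $A_0$ | $A_1$ | $A_2$ | $Q$ at left end | $Q$ at right end |
|---|---|---|---|---|---|---|
| $[0,\,0.02]$ | 2.8 | 0.29 | 0 | 0 | $0$ | $<-0.003$ |
| $[0.02,\,0.05]$ | 1.4 | 0.76 | 0.21 | 0 | $<-0.002$ | $<-0.002$ |
| $[0.05,\,0.125]$ | 0.84 | 1.01 | 0.51 | 0.012 | $<-0.002$ | $<-0.03$ |

The endpoint checks use $\chi(2)<0.387$, $\chi(3)<1.296$, $\chi(4)<2.546$, $\chi(5)<4.048$ and $\chi(7.5)<8.612$.

Finally we verify (5). The entries $A_i=0$ hold because
$$g_i(J)\le\Big(\rho_i-\frac98\Big)(1-J)\le\Big(\rho_i-\frac98\Big)\ln\frac1J,$$
while $\rho_1-\frac98<2.8$ and $\rho_2-\frac98<1.4$.

For the other entries, the relevant left side $\varphi$ of (5) is concave in $J$. Thus $\varphi\le\varphi(J_0)+|\varphi'(J_0)|$ on $(0,1]$, for any $J_0$ in that interval. At each point below, $|\varphi'(J_0)|<0.002$.

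| Entry | $\kappa$ | $J_0$ | Upper bound on $\varphi(J_0)$ |
|---|---|---|---|
| $A_0$ | 2.8 | 0.554 | 0.284 |
| $A_0$ | 1.4 | 0.315 | 0.753 |
| $A_1$ | 1.4 | 0.677 | 0.205 |
| $A_0$ | 0.84 | 0.228 | 1.007 |
| $A_1$ | 0.84 | 0.502 | 0.502 |
| $A_2$ | 0.84 | 0.906 | 0.010 |

This proves (5) for all three choices. ∎

#### 2.4.2 Negative edges

**Lemma 2.9.** *A negative edge has $f_{uv}\le\frac94(1-x)$. If it is medium, then $f_{uv}\le\frac94(1-x)-s$.*

*Proof.* The edge is a mistake only if $R\ge x/2$. The integrand $D-\mathbf 1[x\le r]$ is at most 1 on $[x/2,x)$ and is nonpositive elsewhere. For $x\le1/2$ this gives
$$f_{uv}\le\frac{13}{24}+\frac{11}3\Big(\frac14-\frac x2\Big)+\frac98x=\frac94(1-x)-\frac{19-37x}{24}.$$
The amount saved is at least $1/48>s$. For $x\ge1/2$ it gives
$$f_{uv}\le\Big(\frac{13}6+\frac94\Big)\frac{1-x}2=\frac94(1-x)-\frac{1-x}{24}.$$
When $x\le5/8$, the amount saved is at least $1/64>s$. ∎

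*Proof of Theorem 1.1.* Let $M$ be the number of medium pairs. A vertex $w$ lies in fewer than $d_w(1/8)$ close pairs. By (2) and Lemmas 2.7–2.9,
$$\mathbb E[\mathrm{cost}]\le\frac94\mathrm{LP}(x)-sM+\frac s2\sum_wd_w(1/8)\big(e^{\Lambda_w}-1\big).$$
The summand equals $d_w(5/8)-d_w(1/8)$, which is the number of medium pairs containing $w$. The sum is therefore $2M$, and the last two terms cancel. ∎

## 3 Lower Bounds

We prove Proposition 1.3. The examples have no link constraints. Their LP solutions are feasible but need not be optimal, so the bounds concern rounding factors only.

**The uniform radius.** Place $n$ equally spaced points on a circle of circumference 1. Let $x$ be arc distance, and make all edges positive. As $n\to\infty$, a pair at distance $x$ has
$$1-J(r)\to\begin{cases}1,&r<x/2,\\ 2x/(2r+x),&x/2\le r\le(1-x)/2,\\ 2-4r,&(1-x)/2\le r<1/2.\end{cases}$$
By (1), its separation probability tends to $x+2x\ln\frac1{2x}+x^2$. The distance of a random pair becomes uniform on $[0,1/2]$. The average cost per pair thus tends to $\frac14+\frac14+\frac1{12}=\frac7{12}$, while the average LP cost tends to $\frac14$. The ratio tends to $7/3$.

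**An arbitrary radius.** Let $h=\Pr[R\ge1/4]$, and take $k$ groups of $t$ vertices each. Pairs in different groups are positive and have distance $1/4$. Pairs in the same group are negative and have distance $1/2$. These distances form a metric.

For $r<1/4$, all balls are singletons. For $1/4\le r<1/2$ and $t\to\infty$, we have $J\to(k-2)/k$ between groups and $J\to1$ within a group. The ratio of expected cost to LP cost therefore tends to
$$\frac{(k-1)\big(1-h\frac{k-2}k\big)+h}{\frac{k-1}4+\frac12}.$$
This equals $2+h/3$ for $k=3$ and $(12-2h)/5$ for $k=4$. The first is at least $24/11$ when $h\ge6/11$, and the second is at least $24/11$ when $h\le6/11$. ∎

## 4 Discussion

A single CKR partition rounds the canonical LP within $9/4$ without reading the signs or the link constraints. The best factor attainable by a fixed radius distribution lies in $[24/11,\,9/4]$. Our density is at most $11/6$ times the uniform one, so the $O(\log n)$ guarantee of [Adr26] for general signed graphs also holds for it.

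The rounding can be made deterministic by reading the signs. There are $O(n^2)$ distinct systems of balls, and (1) gives the expected cost of each. Choose the best, and then fix the order one vertex at a time by conditional expectations. Given a prefix of the order, each pair is either already decided or still shares a cluster with probability $J$.

It remains open whether the constants in Theorems 1.1 and 1.2 can be lowered. For the uniform radius we know no example worse than the circle, which suggests the following.

**Conjecture 4.1.** *CKR-Pivot has rounding factor $7/3$.*
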